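# An Adaptively Weighted Conjugate Gradient Method with Plain Armijo Backtracking: Accelerated Rates for Strongly Convex Problems with Moderate Hessian Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear conjugate gradient (CG) methods are often run with Armijo backtracking alone, although such steps destroy conjugacy even on quadratics. We show that acceleration can survive. We give an explicit adaptive weight for the Fletcher–Reeves (FR) parameter in a standard two-term descent direction. The resulting method is monotone, uses one gradient per iteration and needs no problem constants.

Suppose that $\mu I\preceq\nabla^2f\preceq LI$, that $\kappa=L/\mu$, and that the Hessian varies by at most $H$ on the initial level set. If the first trial step is large enough, or the search may also expand, the method reaches relative accuracy $\varepsilon$ in $O(\sqrt{\kappa(1+H/\mu)}\,\ln(1/\varepsilon))$ iterations. This order is optimal when $H=O(\mu)$ and is never worse than that of steepest descent.

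The proof rests on an identity showing that the geometric grid of trial steps prevents jamming. The same identity gives the unweighted, unrestarted modified FR method the optimal $O(1/k^2)$ rate on strictly convex quadratics, under explicit conditions on the line search parameters.

**Keywords:** Unconstrained optimization, Conjugate gradient methods, Backtracking line search, Adaptive weights, Accelerated convergence

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and bounded below. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A widely used family of CG methods takes $d_0=-g_0$ and

$$x_{k+1}=x_k+t_kd_k,\tag{2}$$

$$d_k=-l_kg_k+\beta_kd_{k-1},\qquad l_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.\tag{3}$$

Since $g_k^Td_k=-\|g_k\|^2$ for every $\beta_k$, no curvature condition is needed to obtain descent. It is enough to impose the Armijo condition

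$$f(x_k+td_k)\le f(x_k)+\rho t\,g_k^Td_k.\tag{4}$$

**Algorithm 1 (Armijo line search)**

**Step 1.** Given $\rho\in(0,1/2)$, $\alpha\in(0,1)$ and $\bar t\in(0,\infty]$, set $t=\bar t$ if $\bar t<\infty$. Otherwise let $t$ be any integer power of $\alpha$, for instance the previous step size.

**Step 2.** While (4) fails, replace $t$ by $\alpha t$.

**Step 3.** If $\bar t=\infty$, replace $t$ by $t/\alpha$ as long as $t/\alpha$ satisfies (4). Set $t_k=t$.

For finite $\bar t$ this is ordinary backtracking. The *grid* is $\{\bar t\alpha^i:i\ge0\}$ if $\bar t<\infty$, and $\{\alpha^i:i\in\mathbb Z\}$ otherwise. We call a step *full* if $t_k=\bar t$.

Zhang, Zhou and Li [2] proved global convergence of (3) with $\beta_k=\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$ under an Armijo-type search. This is the modified FR (MFR) method. On strictly convex functions its direction is a positive multiple of the Dai–Yuan direction [3]. Stanimirović et al. [4] combined (3) and backtracking with hybrid parameters. Jong, Kim and Ri [1] used a weighted hybrid of the Hestenes–Stiefel and FR parameters, and added an adaptive scaling that keeps $l_k$ positive. They proved that $\liminf\|g_k\|=0$ and asked how the weights should be chosen adaptively. On their ill-conditioned quadratic test problem (Example 18), the two backtracking methods have smaller recorded iteration counts than all the Wolfe-based methods.

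The reason to prefer CG to steepest descent is that its iteration count on quadratics grows like $\sqrt\kappa$ rather than $\kappa$. The classical proof needs exact line searches, whereas Algorithm 1 may miss the line minimizer by a constant factor at every iteration. FR-type methods are also prone to jamming, that is, to long runs of tiny steps [5].

Earlier work deals with inexact steps in other ways. Dixon [6] and Nazareth [7] restore quadratic termination with additional vector recurrences. Karimi and Vavasis [8] use steps that are exact on quadratics and fall back on accelerated gradient steps. Neumaier, Kimiaei and Azmi [9] prove linear convergence of a restarted method whose search is exact on quadratics. Chan-Renous-Legoubin and Royer [10] obtain bounds of steepest descent order for restarted CG with backtracking. On general smooth strongly convex functions, the worst-case analysis of Das Gupta et al. [11] finds no advantage of classical CG methods over steepest descent, even with exact searches. Heavy-ball methods with fixed or predetermined coefficients also miss the optimal rates [12,13]. We know of no published accelerated rate for (2)–(3) with Algorithm 1, even on quadratics.

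We answer the question of [1] with an explicit weight $w_k$ in $\beta_k=w_k\beta_k^{FR}$. Let $\mu I\preceq\nabla^2f\preceq LI$, and let the Hessian vary by at most $H$ on the initial level set. For all $\alpha$ and $\rho$, our method reduces $f-\min f$ by a factor $\varepsilon$ in

$$O\Big(\Big[\sqrt{\kappa(1+H/\mu)}+\frac1{\mu\bar t}\Big]\ln\frac1\varepsilon\Big)$$

iterations. The term containing $\bar t$ is unavoidable for finite $\bar t$ and disappears for $\bar t=\infty$. If the Hessian is Lipschitz continuous, the cost of its variation is an additive term independent of $\varepsilon$. Nesterov's method [14] attains $\sqrt\kappa$ for every $H$, so the advance lies in obtaining acceleration from a monotone two-term CG iteration with plain backtracking.

Section 2 presents the method and Section 3 proves its complexity. Section 4 applies the main lemma to existing hybrid parameters and to MFR on quadratics. Section 5 concludes.

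## 2. AN ADAPTIVELY WEIGHTED CG METHOD

Throughout, $\beta_k=w_k\beta_k^{FR}$ with $w_k\in[0,1]$, and all statements concern the iterations before a zero gradient is met. Put

$$G_k=\|g_k\|^2,\quad p_k=-\frac{d_k}{G_k},\quad P_k=\|p_k\|^2,\quad h_k=t_kG_k,\quad \omega_k=\frac{d_k^Ty_k}{G_k},\quad D_k=G_kP_{k-1}.$$

This normalization is standard in the analysis of FR-type methods [2,3]. It gives

$$x_{k+1}=x_k-h_kp_k,\qquad g_k^Tp_k=1,\qquad g_{k+1}^Tp_k=1-\omega_k.\tag{5}$$

On a quadratic, $\omega_k$ is the ratio of $t_k$ to the exact step size.

**Lemma 1.** *For any weights in $[0,1]$ and every $k\ge1$,*

$$p_k=w_kp_{k-1}+\frac{l_k}{G_k}g_k,\qquad l_k=1-w_k+w_k\omega_{k-1},\tag{6}$$

$$G_kP_k=w_k^2D_k+l_k(2-l_k)=1+w_k^2\big(D_k-(1-\omega_{k-1})^2\big).\tag{7}$$

*In particular, $P_k\le P_{k-1}+1/G_k$.*

**Proof.** Dividing (3) by $-G_k$ and using (5) gives (6). Taking squared norms in $w_kp_{k-1}=p_k-l_kg_k/G_k$ gives the first equality in (7). The second follows from $1-l_k=w_k(1-\omega_{k-1})$. ∎

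With $w_k=1$ and exact searches, (7) reads $P_k=P_{k-1}+1/G_k$. We choose the weight so that $P_k$ still grows in proportion to $1/G_k$, but with a smaller coefficient matched to the decrease guaranteed by (4).

Fix the constants

$$\bar\omega=2(1-\rho),\qquad \zeta=\frac{\alpha(1-\alpha)}{16},\qquad c=\frac{\alpha\zeta^2}{8},\qquad \eta=\frac{\alpha^2\rho\zeta}{2}.$$

Let $\Lambda_k=\max\{\|y_j\|^2/s_j^Ty_j:\ j\le k,\ \omega_j>0\}$. We call step $k$ *regular* if both of the following hold:

- $0<\omega_k\le2-\rho$;
- the step is full, or else $\omega_k\ge\alpha/2$ and $t_k\Lambda_k\ge c$.

**Algorithm 2 (Adaptively weighted FR method)**

**Step 0.** Choose $x_0$, $\rho$, $\alpha$ and $\bar t$. Set $d_0=-g_0$ and $k=0$. If $g_0=0$, stop.

**Step 1.** Compute $t_k$ by Algorithm 1 and $x_{k+1}$ by (2). Increase $k$ by one. If $g_k=0$, stop.

**Step 2.** If step $k-1$ was not regular, set $w_k=0$ (a *reset*) and go to Step 4.

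**Step 3.** Let $\nu_k=D_k-1+\rho\,\omega_{k-1}/4$. If $\nu_k\le0$, set $w_k=0$. Otherwise set

$$w_k=\sqrt{\frac{\nu_k}{D_k-(1-\omega_{k-1})^2}}.\tag{8}$$

**Step 4.** Compute $d_k$ by (3) with $\beta_k=w_k\beta_k^{FR}$ and go to Step 1.

**Lemma 2.** *Algorithm 2 is well defined, with $0\le w_k<1$ and $l_k>0$. If step $k-1$ is regular, then*

$$P_k\ge P_{k-1}+\frac{\rho\,\omega_{k-1}}{4G_k},\quad\text{with equality if }w_k>0.\tag{9}$$

**Proof.** After a regular step, the denominator in (8) exceeds $\nu_k$ by $\omega_{k-1}(2-\omega_{k-1}-\rho/4)>0$. Hence $0\le w_k<1$. By (7), $G_kP_k=1+\max\{0,\nu_k\}$, which gives (9). Positivity of $l_k$ follows from (6), because $w_k>0$ requires $\omega_{k-1}>0$. ∎

**Remark 1.** The gradient thus always enters (3) with a negative coefficient, as required in [1]. The usual argument [2] also gives $\liminf\|g_k\|=0$ for nonconvex $f$ with an $L$-Lipschitz gradient. Indeed, Algorithm 1 gives $h_k\ge\min\{\bar tG_k,\alpha/(LP_k)\}$. If $\|g_k\|$ were bounded away from zero, Lemma 1 would give $P_k=O(k+1)$. Then $\sum h_k=\infty$, contradicting (4).

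## 3. CONVERGENCE ANALYSIS

**Assumption 1.** *The function $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.*

Let $x^*$ be the minimizer, $F_k=f(x_k)-f(x^*)$ and $\kappa=L/\mu$. Define the Hessian variation on a level set by

$$H(x)=\sup\{\|\nabla^2f(u)-\nabla^2f(v)\|:\ f(u),f(v)\le f(x)\}.$$

Then $0\le H(x)\le L-\mu$. We read $1/(\mu\bar t)$ as zero when $\bar t=\infty$. Assumption 1 and (4) give

$$F_{k+1}\le F_k-\rho h_k,\quad G_k\ge2\mu F_k,\quad \|x_k-x^*\|^2\le\frac{2F_k}{\mu},\quad g_k^T(x_k-x^*)\ge F_k.\tag{10}$$

Let $A_k=\int_0^1\nabla^2f(x_k+us_k)\,du$, so that $y_k=-h_kA_kp_k$. Put

$$q_k=G_k\,p_k^TA_kp_k,\qquad T_k=g_k^TA_kp_k,\qquad U_k=g_{k+1}^TA_kp_k.$$

Since $\|y_k\|^2/s_k^Ty_k=\|A_kp_k\|^2/p_k^TA_kp_k$, we have

$$\omega_k=t_kq_k>0,\qquad \Lambda_k\le L,\qquad T_k^2\le\Lambda_kq_k,\qquad |U_k-T_k|\le\omega_k\Lambda_k.\tag{11}$$

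Jamming corresponds to $q_k\gg L$. The following identity describes how $q_k$ evolves.

**Lemma 3.** *Suppose that Assumption 1 holds. For any weights in $[0,1]$, write $w=w_{k+1}$ and $E_k=wG_{k+1}\,p_k^T(A_{k+1}-A_k)p_{k+1}$. Then*

$$q_{k+1}=w^2(q_k-\omega_kT_k)+w(1-w)U_k+l_{k+1}T_{k+1}+E_k.\tag{12}$$

*Equivalently,*

$$q_{k+1}=q_k+\omega_k(T_{k+1}-T_k)-(1-w)Z_k+E_k,\tag{13}$$

*where $Z_k=(1+w)(q_k-\omega_kT_k)-wU_k-(1-\omega_k)T_{k+1}$.*

**Proof.** We have $G_{k+1}-G_k=y_k^T(g_k+g_{k+1})=-h_k(T_k+U_k)$. Therefore

$$G_{k+1}\,p_k^TA_kp_k=q_k-\omega_k(T_k+U_k).$$

Applying (6) twice gives

$$\begin{aligned}q_{k+1}&=wG_{k+1}\,p_k^TA_kp_{k+1}+l_{k+1}T_{k+1}+E_k\\&=w^2\big(q_k-\omega_k(T_k+U_k)\big)+wl_{k+1}U_k+l_{k+1}T_{k+1}+E_k.\end{aligned}$$

Now (12) follows from $l_{k+1}-w\omega_k=1-w$, and (13) follows from $l_{k+1}-\omega_k=(1-w)(1-\omega_k)$. ∎

The next lemma is the central step. While the search returns the same grid point $\tau$, we have $\omega_k=\tau q_k$, so (13) telescopes after taking logarithms. This prevents $q_k$ from crossing a whole grid cell that lies far above $L$.

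**Lemma 4.** *Suppose that Assumption 1 holds, and consider (2)–(3) with Algorithm 1 and arbitrary weights in $[0,1]$. If*

$$H(x_0)\sum_{i=0}^mh_iP_i\le\eta,\tag{14}$$

*then step $m$ is regular.*

**Proof.** Put $\delta_i=H(x_0)h_iP_i$, so that $\sum_{i\le m}\delta_i\le\eta$.

*Bounds on $\omega_i$.* By strong convexity, (4) holds at $x_i$ exactly on an interval $[0,t_i^*]$. Hence $t_i$ is the largest grid point not exceeding $t_i^*$. Taylor's formula at $t_i^*$ gives

$$t_i^*G_i\,p_i^TB_ip_i=\bar\omega,$$

where $B_i$ is a weighted average of Hessians on the segment from $x_i$ to $x_i+t_i^*d_i$. This segment lies in the initial level set. Thus $\|A_i-B_i\|\le H(x_0)$, and $|\omega_i-\bar\omega t_i/t_i^*|\le\delta_i$. Consequently

$$\omega_i\le\bar\omega+\delta_i,\qquad\text{and}\qquad \omega_i>\alpha\bar\omega-\delta_i\ \text{ if step $i$ is not full}.\tag{15}$$

For $i\le m$ this gives $\omega_i\le2-\rho$, and $\omega_i\ge\alpha/2$ for steps that are not full.

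It remains to bound $t_m$. Let $\Lambda=\Lambda_m$, and let $\tau$ be the largest grid point not exceeding $\zeta^2/(8\Lambda)$. Either $\tau=\bar t$ or $\tau>c/\Lambda$, so it suffices to prove $t_m\ge\tau$. Suppose this fails. Let $k\le m$ be the first index with $t_k<\tau$, and put $\bar q=q_k$.

*Preliminary estimates.* Step $k$ is not full and $t_k\le\alpha\tau$. Since $\eta\le\alpha^2\zeta/4$, (15) gives

$$\tau\bar q\ge\frac{\omega_k}{\alpha}>\bar\omega\Big(1-\frac\zeta4\Big)>\frac12.$$

For $i<k$ it also gives

$$t_iq_i=\omega_i\le\bar\omega\Big(1+\frac\zeta4\Big)\le(1+\zeta)\tau\bar q.\tag{16}$$

Hence $\Lambda\le\zeta^2\bar q/4$, and $q_i\le(1+\zeta)\bar q$ for all $i\le k$. By (11) and $\zeta\le1/64$,

$$|T_i|\le\zeta\bar q,\qquad |U_i|\le\zeta\bar q\qquad(i\le k).\tag{17}$$

Because $p_0=g_0/G_0$, we have $q_0=T_0$. Then (11) gives $q_0\le\Lambda<\alpha\bar q$, and in particular $k\ge1$.

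For $i<k$ we have $0<l_{i+1}\le2$, so (7) gives $w_{i+1}^2P_i\le P_{i+1}$. Therefore

$$|E_i|\le H(x_0)G_{i+1}P_{i+1}=\frac{\delta_{i+1}}{t_{i+1}}\le\frac{\delta_{i+1}}{t_k}=\frac{\delta_{i+1}\bar q}{\omega_k}\le\frac{2\delta_{i+1}\bar q}{\alpha}.$$

Summing gives

$$\sum_{i<k}|E_i|\le\frac{\alpha\zeta\bar q}{2}.\tag{18}$$

Substituting (17) and (18) into (12), we obtain

$$q_{i+1}\le q_i+5\zeta\bar q\qquad(i<k).\tag{19}$$

Since $\tau q_{k-1}\le\omega_{k-1}\le2$, the case $i=k-1$ shows that $\tau\bar q\le4$.

*Crossing the last cell.* Let $j<k$ be the last index with $q_j\le\alpha(1+\zeta)\bar q$. It exists because $q_0<\alpha\bar q$. By (19),

$$q_{j+1}\le(\alpha+6\zeta)\bar q.$$

For $j<i<k$, (16) gives $\tau\le t_i<\tau/\alpha$. Both $\tau$ and $t_i$ are grid points, so $t_i=\tau$ and $\omega_i=\tau q_i$. Moreover, (17) and $q_i>\alpha\bar q$ give

$$Z_i\ge(1+w_{i+1})(q_i-3\zeta\bar q)\ge0.$$

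Dividing (13) by $q_i$ and using $\ln u\le u-1$, we obtain

$$\ln\frac{q_{i+1}}{q_i}\le\tau(T_{i+1}-T_i)+\frac{|E_i|}{\alpha\bar q}\qquad(j<i<k).$$

Summing over this possibly empty range yields

$$1-\alpha-6\zeta\le\ln\frac{\bar q}{q_{j+1}}\le\tau(T_k-T_{j+1})+\frac\zeta2\le9\zeta.$$

Thus $1-\alpha\le15\zeta$, which contradicts the definition of $\zeta$. ∎

The adaptive weight enters through the next lemma. Its proof uses a potential with a position–direction cross term, as is customary for momentum methods.

**Lemma 5.** *Under Assumption 1, Algorithm 2 satisfies $\mu F_kP_k\le50$ for every $k$.*

**Proof.** Put $b_k=\mu F_kP_k$ and

$$\Phi_k=F_kP_k-\rho\,p_k^T(x_k-x^*).$$

By (10) and $\rho<1/2$,

$$|\mu\Phi_k-b_k|\le\sqrt{b_k/2}.\tag{20}$$

We claim that $b_k>33$ implies $k\ge1$ and $\Phi_k\le\Phi_{k-1}$.

If $k=0$ or $w_k=0$, then $b_k=\mu F_k/G_k\le1/2$. So $b_k>33$ forces $k\ge1$ and $w_k>0$. By Lemma 1, it also forces $\mu F_kP_{k-1}\ge b_k-1/2>32$. Let $S=p_{k-1}^T(x_k-x^*)$. Then (10) gives

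$$|S|\le\sqrt{2F_kP_{k-1}/\mu}\le F_kP_{k-1}/4.$$

Since $S=p_{k-1}^T(x_{k-1}-x^*)-h_{k-1}P_{k-1}$, the Armijo condition gives

$$F_kP_{k-1}-\rho S\le\Phi_{k-1}.\tag{21}$$

Put $a=l_k/G_k$. Step $k-1$ is regular, so $l_k\ge\min\{1,\omega_{k-1}\}\ge\omega_{k-1}/2$. Equality in (9) now gives

$$0\le P_k-P_{k-1}\le\rho a/2.$$

By (7), $P_{k-1}\le P_k\le w_kP_{k-1}+2a$, so $(1-w_k)P_{k-1}\le2a$. Using (6) and (10), we find

$$p_k^T(x_k-x^*)\ge S-(1-w_k)|S|+aF_k\ge S+aF_k/2.$$

Hence $\Phi_k\le F_kP_{k-1}-\rho S$, and (21) proves the claim.

Induction and (20) give $\mu\Phi_k\le33+\sqrt{33/2}<38$ for every $k$. Thus $b_k-\sqrt{b_k/2}<38$, which implies $b_k\le50$. ∎

A *cycle* of Algorithm 2 begins at $x_0$ or at a reset, and ends with the next irregular step, if there is one.

**Lemma 6.** *Suppose that Assumption 1 holds. If the first $m\ge1$ steps of a cycle multiply $f-f(x^*)$ by $e^{-r}$, with $r<\infty$, then*

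$$m\le3K\sqrt{\kappa\,r(1+r)}+\frac{3r}{2\rho\mu\bar t},\qquad K=\frac{33}{\rho\sqrt{\alpha c}}.\tag{22}$$

**Proof.** Number the steps of the cycle from zero and put $P_{-1}=0$. Steps $0,\dots,m-2$ are regular, so $P_{-1}\le P_0\le\dots\le P_{m-1}$ by (9).

Let $m_f$ be the number of full steps among the first $m$. Each satisfies $F_{j+1}\le(1-2\rho\mu\bar t)F_j$ by (10). Hence $m_f\le r/(2\rho\mu\bar t)$.

Let $J$ be the set of $j\in\{0,\dots,m-1\}$ for which

$$t_j\ge\frac cL\qquad\text{and}\qquad P_j-P_{j-1}\ge\frac{\alpha\rho}{8G_j}.$$

Suppose that $1\le j\le m-2$ and step $j-1$ is not full. Then $\omega_{j-1}\ge\alpha/2$ and $\bar t>t_{j-1}\ge c/L$. Regularity of step $j$ and (9) show that $j\in J$. Therefore $m\le m_f+|J|+2$.

Step $0$ is a steepest descent step. Either it is full, or $t_0>\alpha/L$ and $0\in J$. Hence $m_f+|J|\ge1$, and

$$m\le3(m_f+|J|).$$

Partition $\{0,\dots,m-1\}$ into intervals on which $\lfloor\ln(F_0/F_j)\rfloor$ is constant. There are at most $1+r$ intervals. For one of them, $I=\{a,\dots,b\}$, put $r_I=\ln(F_a/F_{b+1})$. Since $F_a\le eF_b$, we have $(F_a-F_{b+1})/F_b\le e\,r_I$. The Cauchy–Schwarz inequality, (10) and Lemma 5 give

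$$|J\cap I|^2\le\sum_{j\in J\cap I}G_j\sum_{j\in J\cap I}\frac1{G_j}\le\frac{L(F_a-F_{b+1})}{\rho c}\cdot\frac{8P_b}{\alpha\rho}\le\frac{400e\,\kappa\,r_I}{\alpha\rho^2c}\le K^2\kappa\,r_I.$$

The numbers $r_I$ sum to $r$. A second application of Cauchy–Schwarz gives $|J|\le K\sqrt{\kappa r(1+r)}$, and (22) follows. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and that $\{x_k\}$ is generated by Algorithm 2. Let $0<\varepsilon\le1/e$, and let $N$ be any index with $F_N>\varepsilon F_0$. There is a constant $C$, depending only on $\alpha$ and $\rho$, for which the following statements hold.*

*(i) In general,*

$$N\le C\Big[\sqrt{\kappa\big(1+H(x_0)/\mu\big)}+\frac1{\mu\bar t}\Big]\ln\frac1\varepsilon.$$

*(ii) If $\nabla^2f$ is $M$-Lipschitz on the initial level set, then*

$$N\le C\sqrt\kappa\Big(\frac{M^2F_0}{\mu^3}\Big)^{1/4}+C\Big[\sqrt\kappa+\frac1{\mu\bar t}\Big]\ln\frac1\varepsilon.$$

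*(iii) If $f$ is quadratic, then the reset in Step 2 never occurs, and*

$$N\le C\Big[\sqrt\kappa+\frac1{\mu\bar t}\Big]\ln\frac1\varepsilon.$$

**Proof.** Split the first $N$ steps into complete cycles and at most one incomplete cycle. For a piece leading from $x_a$ to $x_b$, put $r=\ln(F_a/F_b)$. These numbers sum to less than $\ln(1/\varepsilon)$. By Lemma 6, it remains to bound the sum of $\sqrt{r(1+r)}$ over the pieces. The incomplete cycle contributes at most $\sqrt2\ln(1/\varepsilon)$.

A complete cycle starts with $d_a=-g_a$, so Lemma 4 applies to it after a shift of indices. Including earlier iterations in $\Lambda_k$ only makes regularity easier to satisfy. The last step of the cycle is irregular, so (14) must fail. By (10) and Lemma 5,

$$\eta<H(x_a)\sum_{j=a}^{b-1}h_jP_j\le\frac{50H(x_a)}{\rho\mu}\sum_{j=a}^{b-1}\frac{F_j-F_{j+1}}{F_j}\le\frac{50H(x_a)}{\rho\mu}\,r.\tag{23}$$

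Since $H(x_a)\le H(x_0)$, every complete cycle satisfies

$$\sqrt{r(1+r)}=r\sqrt{1+\frac1r}\le r\sqrt{1+\frac{50H(x_0)}{\eta\rho\mu}}.$$

Summing proves (i). For a quadratic, $H\equiv0$, so Lemma 4 shows that every step is regular. Together with (i), this proves (iii).

For (ii), the complete cycles with $r\ge1$ contribute at most $\sqrt2\ln(1/\varepsilon)$ in total. Consider one with $r<1$. The level set of $x_a$ has diameter at most $2\sqrt{2F_a/\mu}$, so $H(x_a)\le2M\sqrt{2F_a/\mu}$. By (23), there is $C_1=C_1(\alpha,\rho)$ such that

$$\sqrt{r(1+r)}\le r\sqrt{\frac2r}\le C_1\Big(\frac{M^2}{\mu^3}\Big)^{1/4}rF_a^{1/4}\le5C_1\Big(\frac{M^2}{\mu^3}\Big)^{1/4}\big(F_a^{1/4}-F_b^{1/4}\big).$$

The last inequality uses $1-e^{-r/4}\ge r/5$ on $[0,1]$. The differences $F_a^{1/4}-F_b^{1/4}$ sum to at most $F_0^{1/4}$, which proves (ii). ∎

**Remark 2.** The order $\sqrt\kappa\ln(1/\varepsilon)$ is optimal for first-order methods on ill-conditioned quadratics of large dimension [15]. Theorem 1 attains it whenever $H(x_0)=O(\mu)$ and $\bar t\ge1/\sqrt{\mu L}$. This includes an arbitrarily ill-conditioned quadratic plus a convex term whose Hessian is $O(\mu)$. Since $1+H(x_0)/\mu\le\kappa$, the bound never exceeds the order of steepest descent with the same line search.

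The term $1/(\mu\bar t)$ cannot be removed for any method of the form (3). Suppose that $f$ is quadratic, $x_0-x^*$ is an eigenvector for $\mu$, and $\mu\bar t<1$. Then $d_k=-g_k$ and $F_{k+1}=(1-\mu\bar t)^2F_k$ for all $k$.

**Remark 3.** Lemma 5 and $G_k\le2LF_k$ give $G_kP_k\le100\kappa$. For $\bar t=\infty$ it follows that $\alpha/(100\kappa L)\le t_k\le2/\mu$. A search started from the previous step size therefore uses $O(1+\ln\kappa)$ function values.

## 4. CONSEQUENCES FOR EXISTING METHODS

Lemma 4 does not depend on the rule (8). On quadratics it therefore applies to existing parameters, without resets.

**Theorem 2.** *Let $f$ be a quadratic satisfying Assumption 1. Every method (2)–(3) with Algorithm 1 and $0\le\beta_k\le\beta_k^{FR}$ satisfies, for all $k$,*

$$t_k\ge\min\{\bar t,c/L\},\qquad F_{k+1}\le\big(1-2\rho\min\{\mu\bar t,c/\kappa\}\big)F_k.$$

**Proof.** Since $H\equiv0$, Lemma 4 shows that every step is regular. The first bound follows from $\Lambda_k\le L$, and the second from (10). ∎

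The step bound is independent of $k$, $n$ and $\mu$. It covers MFR and the MLSCD method of [4], because the conjugate descent parameter equals $\beta_k^{FR}$ under (3). It also covers the hybrid parameter of [1], with or without its truncations, when the FR weight is at most one and the scaling parameter $\lambda_k$ is held at one.

For MFR itself, the step bound yields accelerated sublinear rates. Part (ii) below uses an auxiliary sequence in the manner of Nesterov [14].

**Theorem 3.** *Let $f$ be a quadratic satisfying Assumption 1. Apply (2)–(3) with $\beta_k=\beta_k^{FR}$ and Algorithm 1, where $\bar t\ge2/\mu$, for instance $\bar t=\infty$.*

*(i) Put $l_0=1$, $a_j=l_j/G_j$, $W_k=\sum_{j=0}^ka_j$ and $z_k=W_k^{-1}\sum_{j=0}^ka_jx_j$. For all $\alpha$ and $\rho$,*

$$\|\nabla f(z_k)\|^2\le\frac{2LF_0}{\alpha\rho c\,(k+1)^2}.$$

*(ii) If $\alpha>(1-2\rho)/(1-\rho)$, then $\vartheta=4-(2-\alpha\bar\omega)/\rho$ is positive, and for $k\ge1$,*

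$$F_{k+1}\le\frac{L\|x_0-x^*\|^2}{\alpha\vartheta\rho^3c\,k^2}.$$

**Proof.** Since $\|d_j\|\ge\|g_j\|$, every step size satisfying (4) is at most $\bar\omega/\mu<\bar t$. Thus no step is full. Theorem 2 and (15) give

$$t_j\ge c/L,\qquad \alpha\bar\omega<\omega_j\le\bar\omega.$$

For $j\ge1$ we have $l_j=\omega_{j-1}$. Hence $a_j\ge\alpha/G_j$ for all $j\ge0$.

(i) By (6) and (7), $p_k=\sum_{j\le k}a_jg_j$ and $P_k\le2W_k$. The gradient is affine, so $\nabla f(z_k)=p_k/W_k$ and $\|\nabla f(z_k)\|^2\le2/W_k$. The claim follows from

$$W_kF_0\ge\frac{\alpha\rho c}{L}\sum_{j=0}^k\frac1{G_j}\sum_{j=0}^kG_j\ge\frac{\alpha\rho c}{L}(k+1)^2.$$

(ii) The inequality $\vartheta>0$ is a rearrangement of the hypothesis. Fix $k$, and assume $F_{k+1}>0$, since otherwise there is nothing to prove. Put $R=\|x_0-x^*\|$ and, for $0\le j\le k$,

$$\sigma_j=F_k+\sum_{i=j}^{k-1}h_i,\qquad u_j=x_j-x^*-\sigma_jp_j.$$

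Since $\rho h_i\le F_i-F_{i+1}\le h_i$, we have $F_j\le\sigma_j\le F_j/\rho$. Using $2F_0\le\|g_0\|R$, we get

$$\|u_0\|\le R+\frac{R}{2\rho}\le\frac R\rho.$$

For $j\ge1$, (5) gives $u_{j-1}=x_j-x^*-\sigma_jp_{j-1}$. Hence $u_{j-1}-u_j=\sigma_ja_jg_j$. Because $g_j^T(x_j-x^*)=2F_j$,

$$\|u_{j-1}\|^2-\|u_j\|^2=\sigma_ja_j\big(4F_j-(2-\omega_{j-1})\sigma_j\big)\ge\alpha\vartheta\frac{F_j^2}{G_j}.$$

Summing gives $\sum_{j=1}^kF_j^2/G_j\le R^2/(\alpha\vartheta\rho^2)$. Finally, (10) and the Cauchy–Schwarz inequality yield

$$\frac1{F_{k+1}}\ge\sum_{j=1}^k\frac{F_j-F_{j+1}}{F_j^2}\ge\frac{\rho c}{L}\sum_{j=1}^k\frac{G_j}{F_j^2}\ge\frac{\alpha\vartheta\rho^3c\,k^2}{LR^2}.\qquad∎$$

Both bounds are independent of $\mu$ and $n$. For $\alpha=1/2$, the condition in (ii) is $\rho>1/3$.

## 5. CONCLUSION

A two-term CG method can be accelerated without conjugacy or accurate line searches. The grid of Armijo backtracking keeps the steps long until the Hessian has varied appreciably. The weight (8) keeps the momentum at the right size without knowledge of $\mu$. With a sufficiently large first trial step, or with expansion, these two facts give $O(\sqrt{\kappa(1+H/\mu)}\ln(1/\varepsilon))$ iterations under Assumption 1.

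The constants are large and have not been optimized, and we report no numerical experiments. For the hybrid parameters of [1] and [4], we prove freedom from jamming on quadratics under the conditions in Section 4, but not acceleration. Whether those hybrids are accelerated, and whether the dependence on $H$ in Theorem 1 is sharp, are not settled here.
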